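# Finite Time Pinning Synchronization under the Master Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criteria for finite time pinning usually require a Lipschitz or QUAD bound, together with a coupling that dominates it. We replace them by linear stability of the linearly coupled network along the target, which holds for almost every target on a compact ergodic attractor when the master stability function is negative. If the pinned coupling matrix is Hurwitz, a sufficiently weak continuous, static and distributed controller then gives finite time synchronization on any prescribed compact subset of the basin of the linearly coupled network. Among controllers with a positive, continuous, nonincreasing radial gain, we determine exactly which ones do this for every such network. A squared logarithm does, and no fixed power does.

## 1. Introduction

A network of identical systems can often be steered to a trajectory $\dot s=f(s,t)$ by acting on one node. The model studied in [1] is

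$$\dot x_i=f(x_i,t)+c\sum_{j=1}^m a_{ij}\Gamma(x_j-x_i)-c\varepsilon_i\Gamma(x_i-s),\qquad x_i\in\mathbb R^n,\tag{1}$$

with $c>0$, $\varepsilon_1=\varepsilon>0$ and $\varepsilon_i=0$ for $i\ge2$.

Put $z_i=x_i-s$ and $\delta f(v,t)=f(s(t)+v,t)-f(s(t),t)$. With the pinned coupling matrix $\tilde A$ of Definition 1, the errors obey

$$\dot z_i=F_i(t,z):=\delta f(z_i,t)+c\sum_{j=1}^m\tilde a_{ij}\Gamma z_j.\tag{2}$$

To make them vanish in finite time, one adds a nonlinear controller:

$$\dot z_i=F_i(t,z)+k\,g(|y_i|)\,y_i,\qquad y_i=\sum_{j=1}^m b_{ij}z_j.\tag{3}$$

Here $|\cdot|$ is the 1-norm, and the added term is zero at $y_i=0$. For $B=(b_{ij})=-I$, every node needs $s(t)$. For $B=\tilde A$, the algorithm is distributed and only the first node needs $s(t)$.

Lu, Liu and Chen [2] proved finite time synchronization on directed graphs for $g(r)=1/r$ with both choices of $B$, and for $g(r)=r^{-\alpha}$ with $B=\tilde A$. Their distributed result takes $\Gamma=I$, a globally Lipschitz $f$ and a large $c$. The sequel [3], and related work such as [4, 5], also rest on Lipschitz or QUAD bounds.

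Asymptotic synchronization needs much less. Locally it is governed by the master stability function [6, 7], which allows a singular $\Gamma$ and networks that lose stability under strong coupling. There are methods that turn exponential convergence into finite time convergence. They rescale the whole vector field by a function of the whole state [8, 9], or use the homogeneous structure of integrator chains [10, 11]. Neither is available to the nodes of a general network (1).

In this paper we prove finite time synchronization of (3), for small $k$ and suitable $g$, under linear stability of (2) (Theorem 1). The result holds on compact subsets of the basin of (2). It is global if $f$ is also globally Lipschitz and (2) is globally exponentially stable. To our knowledge, no earlier result for static distributed controllers reaches this condition. We also characterize the monotone gains that work for all such networks (Theorem 3). The remaining theorems concern fixed time convergence, slightly heterogeneous nodes and linear nodes.

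The difficulty lies at the intermediate scale where the two terms of (3) are comparable. There the nodes have different effective gains $kg(|y_i|)$, and this can create new equilibria however small $k$ is.

## 2. Basic concepts and preliminary lemmas

Throughout, $f$ is continuous and locally Lipschitz in $x$, and $s(t)$ exists for $t\ge0$. Unless stated otherwise, $\Gamma$ is any real matrix. A solution *synchronizes in finite time* if it exists for all $t\geq 0$ and is zero from some time on. All assertions concern every maximal solution, so uniqueness is not needed.

**Definition 1.** Let $A=(a_{ij})$ have zero row sums. The pinned coupling matrix is $\tilde A=A-\mathrm{diag}(\varepsilon,0,\dots,0)$.

**Assumption 1.** $B$ is Hurwitz and $B\tilde A=\tilde AB$. We write $\mathbf B=B\otimes I_n$.

This always holds for $B=-I$. It holds for $B=\tilde A$ when $A$ is Metzler and node 1 is the root of a spanning tree. Negative weights are also allowed, as long as $\tilde A$ is Hurwitz.

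**Assumption 2** (linear stability). There is a bounded continuous matrix $J(t)$ with $\sup_{t\ge0}|\delta f(v,t)-J(t)v|=o(|v|)$ as $v\to0$. Moreover, the transition matrix $\Phi$ of $M(t)=I_m\otimes J(t)+c\tilde A\otimes\Gamma$ satisfies, for some $h>0$,

$$\limsup_{N\to\infty}\frac1{Nh}\sum_{j=0}^{N-1}\log|\Phi((j+1)h,jh)|<0.\tag{4}$$

Condition (4) says that the upper central exponent [12] is negative. It holds if the variational equation is uniformly exponentially stable.

It does not depend on the norm. Indeed, replacing $h$ by a multiple $lh$ does not increase the left side, and a change of norm then adds only $O(1/l)$.

**Lemma 1.** *Let $f$ be autonomous and $C^1$, and let $\mathbb P$ be an ergodic invariant probability measure on a compact invariant set. Let $\Lambda(\zeta)$, the master stability function, be the largest Lyapunov exponent of $\dot v=(Df(s(t))+\zeta\Gamma)v$. If $\Lambda(c\lambda)<0$ for every eigenvalue $\lambda$ of $\tilde A$, then Assumption 2 holds for $\mathbb P$-almost every $s(0)$.*

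**Proof.** The condition on $J(t)=Df(s(t))$ follows from compactness. Let $\Phi_D$ be the transition matrix with $\tilde A$ replaced by a complex matrix $D$. If $D$ is the diagonal matrix of eigenvalues of $\tilde A$, bounded convergence gives

$$\frac1h\int\log|\Phi_D(h,0)|\,d\mathbb P\longrightarrow\max_\lambda\Lambda(c\lambda)<0\qquad(h\to\infty).$$

The time-$h$ map of an ergodic flow is ergodic for all but countably many $h$ [13]. Fix such an $h$ for which the integral is negative.

The integral is continuous in $D$, and scaled Jordan forms of $\tilde A$ come arbitrarily close to $D$. So it is also negative for some $S^{-1}\tilde AS$. Birkhoff's theorem now gives (4), almost everywhere, in the norm $|(S^{-1}\otimes I_n)z|$. ∎

**Definition 2.** A *gain* is a continuous nonincreasing function $g:(0,\infty)\to(0,\infty)$. Its *index* is

$$\iota(g)=\limsup_{r\to0}\log_2\frac{g(r/2)}{g(r)}.$$

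We shall use the standard integral condition for finite time convergence (see [14]):

$$\int_0^1\frac{dr}{r\,g(r)}<\infty.\tag{5}$$

The power $r^{-\alpha}$, $\alpha>0$, has index $\alpha$. The gain

$$g_*(r)=\log^2(1+1/r)$$

has index zero. Both satisfy (5), and $rg_*(r)\le1$. Index zero is slow variation in Karamata's sense, and the next proof uses a form of Potter's bound [15].

**Lemma 2.** *If $\iota(g)<\alpha<1$, then $rg(r)\to0$ as $r\to0$, and there is $R_0>0$ such that*

$$\big|g(|v|)v-g(R)v\big|\le2\alpha Rg(R)\qquad\text{for }|v|\le R,\quad 0<R\le R_0.$$

**Proof.** Choose $R_0$ with $g(r/2)\le2^\alpha g(r)$ for $r\le R_0$. Iteration and monotonicity give

$$g(R)\le g(\sigma R)\le(2/\sigma)^\alpha g(R),\qquad0<\sigma\le1.$$

This proves the first claim. For $|v|=\sigma R$, the left side of the second claim is at most $(2^\alpha\sigma^{1-\alpha}-\sigma)Rg(R)$. Finally, $2^\alpha\sigma^{1-\alpha}\le2\alpha+(1-\alpha)\sigma$. ∎

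In particular, the right side of (3) is continuous when $\iota(g)<1$.

## 3. Finite time synchronization of linearly stable networks

Lemma 2 lets us replace the different gains of the nodes by a common one, at the cost of a small relative error. The next lemma shows that a common gain preserves stability whatever its size and time dependence, and tolerates such an error. It combines two classical ideas: the robustness of the central exponent [12] and the joint stability of commuting flows [16].

**Lemma 3.** *Under Assumptions 1 and 2, there are $\eta,\mu>0$, $K\ge1$ and an unbounded set $\mathcal T\subset[0,\infty)$ with the following property. Let $q\ge0$ be continuous and $z$ absolutely continuous on $[\tau,t]$, with*

$$|\dot z-Mz-q\mathbf Bz|\le\eta(1+q)|z|\quad\text{a.e.}\tag{6}$$

*Then*

$$|z(t)|\le Ke^{K(t-\tau)}|z(\tau)|.\tag{7}$$

*If $\tau\in\mathcal T$, then also*

$$|z(t)|\le K\exp\Big(-\mu\int_\tau^t(1+q)\Big)|z(\tau)|.\tag{8}$$

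**Proof.** The Lyapunov equation for $\mathbf B$ gives an inner product in which $\mathbf B$ is negative definite. Let $\|\cdot\|$ be its norm, with $C_0^{-1}|v|\le\|v\|\le C_0|v|$. Choose $h$ and a small $\mu>0$ such that

$$\langle v,\mathbf Bv\rangle\le-2\mu\|v\|^2,\qquad\limsup_{N\to\infty}\frac{S_N}{Nh}<-2\mu,$$

where $S_N=\sum_{j<N}\log\|\Phi((j+1)h,jh)\|$.

Put $M_0=\sup_t\|M(t)\|$, $K_0=e^{hM_0}$ and $\eta=\mu/(C_0K_0)^2$. By (6), the residual $d=\dot z-Mz-q\mathbf Bz$ satisfies

$$\|d\|\le\mu K_0^{-2}(1+q)\|z\|.$$

Hence $\frac12\frac d{dt}\|z\|^2\le(M_0+\mu)\|z\|^2$, which gives (7) for large $K$.

On $[jh,(j+1)h]$ put $v=\Phi(\cdot,jh)^{-1}z$. There $\Phi(\cdot,jh)$ and its inverse have norm at most $K_0$. Since $\mathbf B$ commutes with every $M(t)$, it commutes with $\Phi$. Therefore $\dot v=q\mathbf Bv+\Phi^{-1}d$, and

$$\tfrac12\tfrac d{dt}\|v\|^2\le\big(-2\mu q+\mu(1+q)\big)\|v\|^2=\mu(1-q)\|v\|^2.$$

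For $\tau=ph$ and $Nh\le t<(N+1)h$, multiplying these estimates gives

$$\|z(t)\|\le K_0\exp\Big(S_N-S_p+\mu\int_\tau^t(1-q)\Big)\|z(\tau)\|.$$

The sequence $S_N+2\mu Nh$ tends to $-\infty$, so each of its tails has a largest term. Thus infinitely many $p$ satisfy $S_N-S_p\le-2\mu(N-p)h$ for all $N\ge p$. Let $\mathcal T$ consist of the corresponding times $ph$. For them $S_N-S_p\le-2\mu(t-\tau)+2\mu h$, and (8) follows for $K\ge C_0^2K_0e^{2\mu h}$. ∎

Let $\mathcal D$ be the basin of (2), that is, the set of $z(0)$ whose solution exists for all $t\ge0$ and tends to zero.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Then $\mathcal D$ is an open neighbourhood of zero. There are $\alpha_0,\mu>0$ such that the following holds for every gain $g$ that satisfies (5) and $\iota(g)<\alpha_0$.*

*(i) For every compact $\mathcal K\subset\mathcal D$ there are $k_0>0$ and $T_0$ such that, for $0<k\le k_0$, every solution of (3) with $z(0)\in\mathcal K$ is zero for*

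$$t\ge T_0+\frac1\mu\int_0^1\frac{dr}{r(1+kg(r))}.\tag{9}$$

*(ii) Suppose also that $f$ is globally Lipschitz in $x$, uniformly in $t$, and that (2) is uniformly globally exponentially stable. Then there is $k_0>0$ such that, for $0<k\le k_0$, all solutions of (3) synchronize in finite time.*

**Proof.** Take the constants of Lemma 3, and put

$$\beta=|\mathbf B|,\qquad\alpha_0=\min\Big\{\frac12,\frac{\eta}{2m\beta}\Big\}.$$

Let $R_0$ come from Lemma 2 with $\alpha=\alpha_0$. Choose $\rho>0$ such that $\beta\rho\le\min\{1,R_0\}$ and $|F(t,z)-M(t)z|\le\frac\eta2|z|$ for $|z|\le\rho$.

While $0<|z|\le\rho$, set $q=kg(\beta|z|)$. Since $|y_i|\le\beta|z|$, Lemma 2 applies at every node with $R=\beta|z|$, and

$$|\dot z-Mz-q\mathbf Bz|\le\tfrac\eta2|z|+2m\alpha_0\beta q|z|\le\eta\big(\tfrac12+q\big)|z|.\tag{10}$$

*Step 1: no solution leaves zero.* Otherwise there are $t_0<t$ with $z(t_0)=0$ and $0<|z|\le\rho$ on $(t_0,t]$. Letting $\tau\downarrow t_0$ in (7) gives $z(t)=0$, a contradiction.

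*Step 2: capture.* Let $\tau\in\mathcal T$ and $0<|z(\tau)|<\rho/K$. By (8), until it reaches zero the solution stays in $|z|<\rho$ and satisfies

$$\beta|z(t)|\le W(t):=\beta\rho\exp\Big(-\mu\int_\tau^t(1+q)\Big)\le1.$$

As $g$ is nonincreasing, $q\ge kg(W)$. Hence $\dot W\le-\mu W(1+kg(W))$, and

$$\mu(t-\tau)\le\int_0^1\frac{dr}{r(1+kg(r))}.$$

The integral is finite by (5), so it bounds the time needed to reach zero.

*Step 3: proof of (i).* Let $\bar z$ solve (2) with $\bar z(0)\in\mathcal D$. Choose $\tau\in\mathcal T$ with $|\bar z(\tau)|<\rho/(2K)$. On the compact tube $0\le t\le\tau$, $|z-\bar z(t)|\le1$, the field $F$ is Lipschitz in $z$ and the controller is $O(k)$. Gronwall's inequality gives

$$|z(t)-\bar z(t)|\le C\big(|z(0)-\bar z(0)|+k\big)$$

as long as $z$ stays in the tube. So if $k$ is small and $z(0)$ is near $\bar z(0)$, the solution exists on $[0,\tau]$ and $|z(\tau)|<\rho/K$.

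Finitely many such neighbourhoods cover $\mathcal K$. Take the smallest of their bounds on $k$, and let $T_0$ be the largest of their times $\tau$. Steps 1 and 2 give (9). The same argument with $k=q=0$, followed by (8), shows that $\mathcal D$ is open.

*Step 4: proof of (ii).* The controller is bounded by $C_1k(1+|z|)$, so all solutions exist for $t\ge0$. Choose $h_1$ such that (2) reduces $|z|$ by a factor of at least 4 over every interval of length $h_1$.

Compare $z$ on $[\tau,\tau+h_1]$ with the solution of (2) through $z(\tau)$. For $k\le1$, Gronwall's inequality gives

$$|z(\tau+h_1)|\le\tfrac14|z(\tau)|+C_2k\big(1+|z(\tau)|\big),$$

with $C_2$ independent of $\tau$, $k$ and the solution. If $C_2k\le1/4$, iteration gives $\limsup_{t\to\infty}|z(t)|\le2C_2k$. If also $2C_2k<\rho/K$, Steps 1 and 2 apply at a large $\tau\in\mathcal T$. ∎

**Remark 1.** Theorem 1 covers the continuous controller $g(r)=r^{-\alpha}$ of [2] for $\alpha<\alpha_0$. The integral in (9) is then $\alpha^{-1}\log(1+1/k)$. It covers $g_*$ whatever $\alpha_0$ is. The integral is then at most $\pi/(2\sqrt k)$, and each added input has norm at most $k$. As in [2], the added term uses all components of $y_i$, even if $\Gamma$ is singular.

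Under Lipschitz or QUAD conditions, neither differentiability nor a small $k$ is needed. Write $V'(z;v)$ for the one-sided derivative of a norm $V$ at $z$ in the direction $v$.

**Theorem 2.** *Suppose that a norm $V$ on $\mathbb R^{mn}$ and a number $\nu>0$ satisfy, for all $t$ and $z$,*

$$V'(z;F(t,z))\le0,\qquad V'(z;\mathbf Bz)\le-\nu V(z).\tag{11}$$

*Scale $V$ so that $|y_i|\le V(z)$ for all $i$ and $z$. Let $\chi=\max\{V(d):|d_i|\le1\text{ for all }i\}$, $0<\alpha\le\min\{1/2,\nu/(2\chi)\}$ and $k>0$. Then every solution of (3) is zero*

- *for $t\ge2V(z(0))^\alpha/(k\nu\alpha)$, if $g(r)=r^{-\alpha}$;*
- *for $t\ge2\pi/(k\nu\alpha)$, if $g$ is the nonmonotone function $1+\alpha^2\log^2r$.*

*Let $A$ be Metzler and irreducible, let $-\lambda_1<0$ be the Perron eigenvalue of $\tilde A$, and let $B=\tilde A$ or $B=-I$. Then (11) holds in each of the following cases.*

*(a) $\Gamma=\mathrm{diag}(\gamma_l)>0$, $|\delta f(v,t)|\le L|v|$ and $c\lambda_1\min_l\gamma_l\ge L$.*

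*(b) For some positive definite $P$, the matrix $P\Gamma$ is symmetric positive semidefinite, $v^TP\delta f(v,t)\le Lv^TP\Gamma v$ and $c\lambda_1\ge L$.*

**Proof.** Both functions satisfy $|rg'(r)|\le\alpha g(r)$. Hence $\sigma^\alpha\le g(\sigma R)/g(R)\le\sigma^{-\alpha}$ for $0<\sigma\le1$. For $|v|=\sigma R$ this gives

$$\big|g(|v|)v-g(R)v\big|\le(\sigma^{1-\alpha}-\sigma)Rg(R)\le\alpha Rg(R).$$

Take $R=V(z)$. Since $V'(z;\cdot)$ is sublinear and bounded by $V$, for $z\ne0$ we get

$$D^+V\le-k(\nu-\alpha\chi)Vg(V)\le-\tfrac12k\nu Vg(V).$$

Integration gives both times, because $\int_0^\infty dr/\big(r(1+\alpha^2\log^2r)\big)=\pi/\alpha$.

For $B=-I$, the second inequality of (11) holds in any norm. Let $\theta$ and $p$ be positive left and right Perron vectors of $\tilde A$.

In case (a), take $V=\sum_i\theta_i|z_i|$. Then

$$V'\big(z;(\tilde A\otimes\Gamma)z\big)\le\sum_l\gamma_l\sum_{i,j}\theta_i\tilde a_{ij}|z_j^l|\le-\lambda_1\big(\min_l\gamma_l\big)V.$$

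This estimate, together with the same one for $\Gamma=I$, gives (11).

In case (b), let $\Xi=\mathrm{diag}(\theta_i/p_i)$. The symmetric part of $\Xi(\tilde A+\lambda_1I)$ is Metzler and annihilates $p>0$, so it is negative semidefinite. With $V^2=z^T(\Xi\otimes P)z$ we obtain

$$z^T(\Xi\otimes P)F\le(L-c\lambda_1)\,z^T(\Xi\otimes P\Gamma)z\le0,\qquad z^T(\Xi\tilde A\otimes P)z\le-\lambda_1V^2.$$

These inequalities are (11). ∎

**Remark 2.** Weighted norms of these two kinds are used in [2]. The inequality for $\delta f$ in (b) is the one to which the proof of [2, Theorem 2] reduces its QUAD hypothesis. That theorem supplies $s(t)$ to every node, whereas here one node suffices.

## 4. Distributed controllers that work for every linearly stable network

The number $\alpha_0$ depends on the network. In this section we find all gains that can be chosen without knowing it.

Call a gain *universal* if it has the following property. For every network satisfying Assumptions 1 and 2 with $B=\tilde A$, and every compact $\mathcal K\subset\mathcal D$, there is $k_0>0$ such that all solutions of (3) from $\mathcal K$ synchronize in finite time whenever $0<k\le k_0$.

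**Theorem 3.** *A gain is universal if and only if it has index zero and satisfies (5).*

*Moreover, for each $\alpha>0$ there is an undirected network of two linear nodes in $\mathbb R^4$ for which (2) is globally exponentially stable, while (3) with $B=\tilde A$ and $g(r)=r^{-\alpha}$ has a nonzero equilibrium for every $k>0$.*

**Proof.** Sufficiency is Theorem 1(i).

For the necessity of (5), take $m=n=1$, $f=0$ and $c=\Gamma=\varepsilon=1$. Then $\dot z=-(1+kg(|z|))z$. The time needed to go from 1 to 0 is

$$\int_0^1\frac{dr}{r(1+kg(r))}\ge\frac1{k+1/g(1)}\int_0^1\frac{dr}{rg(r)}.$$

Now suppose that $\iota(g)>0$. Then $g(r)\to\infty$ as $r\to0$, and there is $p>1$ such that

$$g(r/2)>p\,g(r)\tag{12}$$

for arbitrarily small $r$. Take $c=1$, $a_{12}=a_{21}=2$ and $\varepsilon=3$, so that

$$\tilde A=\begin{pmatrix}-5&2\\2&-2\end{pmatrix}.\tag{13}$$

Its eigenvalues are $\ell_1=-1$ and $\ell_2=-6$, with left eigenvectors $\omega_1=(1,2)$ and $\omega_2=(2,-1)$.

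For $j=1,2$ and $\sigma\in\{1,\frac12\}$, the vectors

$$u=(\sigma\omega_{j1},\ \omega_{j2})^T,\qquad v=-\ell_j\,(p\sigma\omega_{j1},\ \omega_{j2})^T$$

are independent, because $p\ne1$. Define a $2\times2$ matrix by $A_{j,\sigma}u=v$ and $A_{j,\sigma}v=-u-2v$. Both of its eigenvalues are $-1$. Put

$$A_j=\mathrm{diag}(A_{j,1},A_{j,1/2}),\qquad\Gamma=\tfrac15(A_1-A_2),\qquad\bar A=A_1+\Gamma,$$

and let $f(x)=\bar Ax$. Then $\bar A+\ell_j\Gamma=A_j$, so (2) is globally exponentially stable.

In the coordinates $Y_j=\omega_{j1}y_1+\omega_{j2}y_2$, system (3) reads

$$\dot Y_j=A_jY_j+\ell_jk\big(\omega_{j1}g(|y_1|)y_1+\omega_{j2}g(|y_2|)y_2\big).\tag{14}$$

Let $r$ satisfy (12), and put $k=1/g(r)$. By continuity there is $r'\in(r/2,r)$ with $g(r')=pg(r)$. Set $a=2r'-r>0$, $b=2(r-r')>0$ and

$$y_1=(a,0,b/2,0)^T,\qquad y_2=(0,a,0,b)^T.$$

Then $|y_1|=r'$ and $|y_2|=r$, so $kg(|y_1|)=p$ and $kg(|y_2|)=1$. In the first coordinate plane, the right side of (14) is $a(A_{j,1}u-v)=0$. In the second, it is $b(A_{j,1/2}u-v)=0$.

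Thus we have a nonzero equilibrium. As $r\to0$, both $k$ and this equilibrium tend to zero, so $g$ is not universal.

For $g(r)=r^{-\alpha}$, take $1<p<2^\alpha$. Then (12) holds for every $r$, and $k=r^\alpha$ takes every positive value. ∎

**Remark 3.** Theorem 1 therefore cannot hold for all networks with the discontinuous controller of [2], or with any fixed exponent.

The restriction on $k$ cannot be dropped either. Every nonconstant gain satisfies (12) for some $r$ and some $p>1$. Multiplying $\bar A$ and $\Gamma$ above by $kg(r)$ gives a counterexample for any prescribed $k$.

## 5. Heterogeneous networks

The discontinuous term of [2] can cancel differences between the nodes. It becomes safe to use once a gain of small index has been added. Let the $f_i$ be continuous, and consider

$$\dot x_i=f_i(x_i,t)+c\sum_j\tilde a_{ij}\Gamma(x_j-s)+kg(|y_i|)y_i+\kappa v_i.\tag{15}$$

Here $v_i=y_i/|y_i|$ if $y_i\ne0$, and $v_i$ is any vector with $|v_i|\le1$ otherwise. Solutions are absolutely continuous and include the Filippov solutions. The target still obeys $\dot s=f(s,t)$.

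**Theorem 4.** *Let the assumptions, $g$ and $\mathcal K$ be as in Theorem 1(i), and let $B$ be Metzler. Put*

$$\psi^T=-\mathbf 1^TB^{-1},\qquad\vartheta=\Big(2\sum_{i,j}\psi_i|b_{ij}|\Big)^{-1}.$$

*For every sufficiently small $k>0$ there is $\kappa_0>0$ with the following property. If $0<\kappa\le\kappa_0$ and $\sup|f_i-f|\le\vartheta\kappa$ for all $i$, then every solution of (15) with $z(0)\in\mathcal K$ synchronizes in finite time.*

**Proof.** Since $-B^{-1}$ is nonnegative and nonsingular, $\psi>0$. Following [2], we use $N(y)=\sum_i\psi_i|y_i|$.

Let $w_i=f_i-f$ and $u_i=kg(|y_i|)y_i+\kappa v_i$. Then $\dot y_i=b_{ii}u_i+p_i$, where

$$p_i=\sum_{j\ne i}b_{ij}u_j+\big(\mathbf B(F+w)\big)_i.$$

We claim that $\frac d{dt}|y_i|\le b_{ii}|u_i|+|p_i|$ almost everywhere. If $y_i\ne0$, this holds because $u_i$ is a positive multiple of $y_i$. At almost every time with $y_i=0$ we have $\dot y_i=0$. Then $|p_i|=|b_{ii}||u_i|$, and the claim holds again.

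Summing with the weights $\psi_i$, for $y\ne0$ and $|z|\le\rho$ we obtain

$$\dot N\le-\sum_j|u_j|+N(\mathbf BF)+N(\mathbf Bw)\le-\big(kg(|y|)-C\big)|y|-\frac\kappa2,$$

with $C$ independent of $k$ and $\kappa$. By (5), $g(r)\to\infty$ as $r\to0$. Hence there is $\delta>0$, independent of $\kappa$, such that $\dot N\le-\kappa/2$ for $0<N\le\delta$. Every solution that enters $\{N<\delta\}$ therefore synchronizes in finite time. This set contains a ball $|z|\le\delta_1$.

Choose $\kappa_0$ with $m(1+\vartheta)\kappa_0\le\min\{k,\eta\delta_1/2\}$. The additional terms $w+\kappa v$ then have norm at most $k$. So for small $k$, Step 3 of Theorem 1 still gives $|z(\tau)|<\rho/K$ at some $\tau\in\mathcal T$.

While $\delta_1\le|z|\le\rho$, these terms add at most $\frac\eta2|z|$ to (10), so (6) holds. By the argument of Step 2, the solution enters the ball $|z|\le\delta_1$ in finite time. ∎

## 6. Finite time pinning consensus of linear nodes

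For $f(x)=\bar Ax$ the result is global, holds for every $k$, and is sharp. Let $\Lambda_*$ be the largest real part of an eigenvalue of $\bar A+c\lambda\Gamma$, as $\lambda$ runs over the eigenvalues of $\tilde A$.

**Theorem 5.** *Suppose that Assumption 1 holds.*

*(i) If $\Lambda_*<0$, then (11) holds. So for all sufficiently small $\alpha>0$ and every $k>0$, system (3) with $g(r)=r^{-\alpha}$ synchronizes in finite time from every initial state.*

*(ii) If $\Lambda_*>0$, then no added feedback $u(z)$ with $|u(z)|=o(|z|)$ as $|z|\to\infty$ synchronizes all initial states. This includes (3) with $g(r)=r^{-\alpha}$, $0<\alpha\le1$.*

**Proof.** The number $\Lambda_*$ is the spectral abscissa of the constant matrix $M$.

(i) For small $\nu>0$, the formula

$$V(z)=\sup_{a,b\ge0}e^{\nu b}\big|e^{aM}e^{b\mathbf B}z\big|$$

defines a norm. Since $M$ and $\mathbf B$ commute, $V(e^{aM}z)\le V(z)$ and $V(e^{b\mathbf B}z)\le e^{-\nu b}V(z)$. Differentiating at zero gives (11).

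(ii) Choose $0<\sigma<\Lambda_*$ such that no sum of two eigenvalues of $M-\sigma I$ is zero. Let the symmetric matrix $Q$ solve

$$(M-\sigma I)^TQ+Q(M-\sigma I)=I.$$

If $(M-\sigma I)v=\zeta v$ with $v\neq0$ and $\mathrm{Re}\,\zeta>0$, then $2\,\mathrm{Re}\,\zeta\;v^*Qv=v^*v>0$. So $z^TQz$ takes arbitrarily large values on real vectors. Whenever it is large, so is $|z|$, and

$$\frac d{dt}z^TQz=2\sigma z^TQz+z^Tz+2z^TQu\ge2\sigma z^TQz.$$

Solutions starting at such points never approach zero. ∎

The borderline case $\Lambda_*=0$ is not decided here.

## 7. An example

The following example can be checked by hand. It shows that the obstruction of Section 4 also occurs with a positive diagonal $\Gamma$. Take $\tilde A$ from (13), $B=\tilde A$, $c=4$, $f(x)=\bar Ax$ and

$$\bar A=\begin{pmatrix}-57&23\\-795&149\end{pmatrix},\qquad\Gamma=\begin{pmatrix}21&0\\0&5\end{pmatrix}.$$

The matrices $\bar A-4\Gamma$ and $\bar A-24\Gamma$ have traces $-12$ and $-532$, and determinants $96$ and $2016$. Hence $\Lambda_*<0$.

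The Lipschitz condition (a) of Theorem 2 would need $c\ge852/5$. The QUAD condition (b) forces $P$ to be diagonal and would need $c\ge149/5$. Neither holds.

For the discontinuous controller $g(r)=1/r$, consider

$$z_1=\frac{k}{576}\binom{8}{48},\qquad z_2=\frac k{576}\binom{17}{111}.$$

Then $y_1=-\frac k{576}(6,18)^T$ and $y_2=-\frac k{576}(18,126)^T$. Substitution gives

$$\bar Az_i+4\Gamma y_i+k\frac{y_i}{|y_i|}=0,\qquad i=1,2.$$

So this controller destroys global synchronization for every $k>0$. In contrast, every solution synchronizes in finite time with $g_*$ and small $k$, by Theorem 1(ii). The same holds with $r^{-\alpha}$, small $\alpha$ and any $k>0$, by Theorem 5.

## References

[1] T. Chen, X. Liu, W. Lu, Pinning complex networks by a single controller, *IEEE Trans. Circuits Syst. I* 54 (2007) 1317–1326.

[2] W. Lu, X. Liu, T. Chen, Finite time convergence of pinning synchronization with linear and nonlinear controllers, arXiv:2103.01397.

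[3] T. Chen, W. Lu, X. Liu, Finite time convergence of pinning synchronization with a single nonlinear controller, arXiv:2105.11227.

[4] Y. Cao, W. Ren, Finite-time consensus for multi-agent networks with unknown inherent nonlinear dynamics, arXiv:1302.4761.

[5] X. Liu, T. Chen, Finite-time and fixed-time cluster synchronization with or without pinning control, *IEEE Trans. Cybern.* 48 (2018) 240–252.

[6] L. M. Pecora, T. L. Carroll, Master stability functions for synchronized coupled systems, *Phys. Rev. Lett.* 80 (1998) 2109–2112.

[7] F. Sorrentino, M. di Bernardo, F. Garofalo, G. Chen, Controllability of complex networks via pinning, *Phys. Rev. E* 75 (2007) 046103.

[8] I. K. Ozaslan, M. R. Jovanović, From exponential to finite/fixed-time stability: applications to optimization, *Proc. 63rd IEEE CDC* (2024) 5944–5949.

[9] K. Garg, Equivalence of finite- and fixed-time stability to asymptotic stability, arXiv:2603.22802.

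[10] S. P. Bhat, D. S. Bernstein, Geometric homogeneity with applications to finite-time stability, *Math. Control Signals Syst.* 17 (2005) 101–127.

[11] M. Li, A. Polyakov, S. Wang, G. Zheng, Finite-time non-overshooting leader-following consensus control for multi-agent systems, arXiv:2412.07855.

[12] B. F. Bylov, R. E. Vinograd, D. M. Grobman, V. V. Nemytskii, *Theory of Lyapunov Exponents*, Nauka, Moscow, 1966.

[13] C. Pugh, M. Shub, Ergodic elements of ergodic actions, *Compositio Math.* 23 (1971) 115–122.

[14] W. Lu, X. Liu, T. Chen, A note on finite-time and fixed-time stability, *Neural Networks* 81 (2016) 11–15.

[15] N. H. Bingham, C. M. Goldie, J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[16] K. S. Narendra, J. Balakrishnan, A common Lyapunov function for stable LTI systems with commuting A-matrices, *IEEE Trans. Automat. Control* 39 (1994) 2469–2471.
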